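# How Much Can the Selection of $p$ Accelerate Randomized SGDA under the NC-PŁ Condition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized stochastic gradient descent ascent (RSGDA) tosses a coin of bias $p$ to decide which player moves. We ask how much a schedule of biases can gain on nonconvex-PŁ problems with condition number $\kappa$. With constant stepsizes and no auxiliary variable, one periodic order of moves finds an $\epsilon$-stationary point in $\tilde O(\kappa^{1.787}\epsilon^{-2})$ steps. With noise and scheduled batch sizes, it needs $\tilde O(\kappa^{3.787}\sigma^2\epsilon^{-4})$ further samples. The exponents $2$ and $4$ are known to be tight for SGDA with a fixed timescale ratio. We also prove that every predetermined deterministic order needs $\Omega(\kappa^{3/2}\epsilon^{-2})$ steps, so none attains the optimal first-order complexity.

## 1 Introduction

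Adversarial training, generative modeling and robust learning all lead to stochastic minimax problems
$$\min_{x}\max_{y}F(x,y):=\mathbb E_\xi[f(x,y;\xi)].\tag{1}$$
We study the NC-PŁ setting, in which $F$ is $L$-smooth, possibly nonconvex in $x$, and satisfies the Polyak–Łojasiewicz inequality in $y$ with constant $\mu$. We write $\kappa=L/\mu$.

RSGDA (Sebbouh, Cuturi, and Peyré 2022) takes a descent step of size $\alpha$ with probability $p$, and otherwise an ascent step of size $\eta$. Liu et al. (2023) proved that it converges on NC-PŁ problems when $\alpha=O(1/(\kappa L))$ and
$$18\kappa^2\frac{p}{1-p}\,\alpha\le\eta\le\frac1L.\tag{2}$$
They also proposed letting $p$ vary with the iteration counter and reported empirical gains. Their proposal raises a question: *can the selection of $p$ alone improve the complexity, and by how much?*

The known evidence points to a negative answer. On average, $p$ only rescales the ratio between the players' speeds. Ha (2026) showed that SGDA needs a ratio of order $\kappa^2$, and that its complexity cannot be improved by any fixed ratio and nonincreasing stepsizes.

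However, a schedule also controls how the moves are grouped. The primal function has curvature up to order $\kappa L$, whereas $F(\cdot,y)$ has curvature at most $L$. A run of up to order $\kappa$ descent moves with $y$ frozen therefore acts as one long gradient step on the primal function. Suitably arranged long steps give acceleration.

Our contributions are as follows.

- We construct a periodic schedule $p_k\in\{0,1\}$ that lowers the exponent of $\kappa$ from $2$ to $1+q$, where $q=\log_{1+\sqrt2}2<0.787$. No convexity or concavity is assumed.
- With predetermined batch sizes, the same order lowers the exponent in the noise term from $4$ to $3+q$.
- We prove that no predetermined deterministic order has exponent below $3/2$, even with varying descent stepsizes and the best iterate as output.

| Method | Coefficient of $\epsilon^{-2}$ | Coefficient of $\sigma^2\epsilon^{-4}$ |
|---|---|---|
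| SGDA, best fixed ratio (Yang et al. 2022; Ha 2026) | $\Theta(\kappa^2)$ | $\Theta(\kappa^4)$ |
| **Scheduled RSGDA (Theorem 1)** | $\tilde O(\kappa^{1+q})$ | $\tilde O(\kappa^{3+q})$ |
| **Every deterministic order (Theorem 2)** | $\Omega(\kappa^{3/2})$ | – |
| Smoothed-AGDA, with an auxiliary variable (Yang et al. 2022) | $\tilde O(\kappa)$ | $\tilde O(\kappa^2)$ |

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, which are proved in the appendices.

## 2 Related work

**PŁ condition in minimax optimization.** Nouiehed et al. (2019) analyzed multi-step GDA on NC-PŁ problems. Yang et al. (2022) analyzed alternating SGDA and Smoothed-AGDA. Pan and Li (2026) proved that the latter's linear dependence on $\kappa$ is optimal for deterministic first-order methods. The closest work to ours is Ha (2026), whose lower bound separates SGDA from Smoothed-AGDA when the timescale ratio is fixed. Theorem 1 shows that reordering the moves gets past this barrier, and Theorem 2 shows that a polynomial separation remains for every deterministic order.

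**Stepsize schedules and update orders.** The recursive pattern of our order is the silver schedule of Altschuler and Parrilo (2023), developed for convex minimization. Analyzing such schedules by joining two blocks across a long step is due to them, to Zhang and Jiang (2024), and to Grimmer, Shu, and Wang (2024). Our joining lemma extends this idea to nonconvex objectives, inexact maximization, noise and integer run lengths. The silver exponent is optimal for gradient descent with predetermined stepsizes (Ye and Liu 2026; Jeong and Hong 2026). For convex-concave games, related gains come from alternation (Lee, Cho, and Yun 2024), negative stepsizes (Shugart and Altschuler 2025), and extragradient schedules (Wu et al. 2026).

## 3 Preliminaries

### 3.1 Notations

All spaces are finite-dimensional and Euclidean. Let
$$\phi(x)=\max_yF(x,y),\qquad G(x,y)=\phi(x)-F(x,y),\qquad\Lambda=\kappa L,$$
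and put $\rho=1+\sqrt2$ and $q=\log_\rho2$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute, and $\tilde O$ hides logarithms.

### 3.2 Optimality

As in Liu et al. (2023), we seek Stackelberg-type and Nash-type stationarity together. A point is *$\epsilon$-stationary* if
$$\mathcal M(x,y):=\|\nabla\phi(x)\|^2+\|\nabla F(x,y)\|^2\le\epsilon^2.$$

### 3.3 Assumptions

**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz.

**Assumption 2 (Sampling).** Samples are independent, and $\nabla f(x,y;\xi)$ is an unbiased estimate of $\nabla F(x,y)$ with variance at most $\sigma^2$.

**Assumption 3 (PŁ condition in $y$).** Each $F(x,\cdot)$ attains its maximum, and $\|\nabla_yF\|^2\ge2\mu G$ everywhere.

**Assumption 4 (Initial gap).** $\phi(x_0)-\inf\phi+G(x_0,y_0)\le\Delta$.

Throughout, $\kappa$ exceeds a sufficiently large absolute constant. For upper bounds this costs nothing, since $\mu$ may be decreased.

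### 3.4 RSGDA with a schedule

Iteration $k$ performs one of two moves:
$$\mathsf X:\ x\leftarrow x-\alpha\widehat\nabla_xF\quad\text{with probability }p_k,\qquad\mathsf Y:\ y\leftarrow y+\eta\widehat\nabla_yF\quad\text{otherwise}.$$
Here $\widehat\nabla F$ is a minibatch average at the current point. A move with *batch parameter* $B$ uses $\max\{1,\lceil B\rceil\}$ fresh samples. If $\sigma=0$, we take $B=0$ and read $\sigma^2/B$ as $0$.

A predetermined schedule with all $p_k\in\{0,1\}$ is a word in $\mathsf X,\mathsf Y$, which we call a *deterministic order*. The *descent time* of a sequence of moves is the sum of its descent stepsizes.

## 4 Scheduled RSGDA

### 4.1 Motivation

A schedule that respects (2) at every iteration cannot improve the exponent.

**Proposition 1.** *Let $L\Delta\ge16\epsilon^2$, and suppose every $p_k$ satisfies (2). There is an instance with $\sigma=0$ on which, with probability at least $1/2$, no iterate with $k\le\kappa^2L\Delta/(2\epsilon^2)$ is $\epsilon$-stationary.*

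We therefore violate (2) in bursts. Fix a small absolute constant $c_0$ and a large one $C_0$, and set
$$\alpha=\frac1{40\Lambda},\qquad\eta=\frac1L,\qquad m=\lceil C_0\kappa\log^2\kappa\rceil.$$
Starting from $H_0=5\alpha$, define
$$n_j=\Big\lfloor(\sqrt2-1)\big(1-\sqrt{LH_j}\big)\frac{H_j}{\alpha}\Big\rfloor,\qquad1+2LH_{j+1}=(1+2LH_j)^2(1+2L\alpha n_j).\tag{3}$$
Stop at the first index $K$ with $LH_K>c_0$.

> **Algorithm 1 (Scheduled RSGDA).** Define the words
> $$W_0(B)=\mathsf Y^m\,\mathsf X^5\,\mathsf Y^m,\qquad W_{j+1}(B)=W_j(B)\ \mathsf X^{n_j}\ W_j(\rho B),$$
> where the explicitly displayed moves have batch parameter $B$. Execute $W_K(B)$ repeatedly. Let $(x^t,y^t)$ be the point after $t$ repetitions.

For large $\kappa$, the descent runs have lengths $5,2,5,4,5,2,5,11,\dots$. The order depends only on $\kappa$.

### 4.2 Convergence under NC-PŁ condition

**Theorem 1.** *Under Assumptions 1–4, for every $T\ge1$,*
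$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal M(x^t,y^t)=O\Big(\frac{L\Delta}{T}+\frac{(1+\rho)^K\sigma^2}{B}\Big).$$
*Moreover, $\rho^K=\Theta(\kappa)$. One repetition has $O(m2^K)$ moves and uses $O(m2^K+mB(1+\rho)^K)$ samples.*

*Remarks.* The proof shows that $W_j$ satisfies, up to controlled errors, the inequality of a proximal step on $\phi$ of length $H_j$. Each level doubles the number of ascent moves and multiplies $H_j$ by about $\rho>2$. Nonconvexity stops the recursion at $H_K=\Theta(1/L)$. Errors in the second half of a block are amplified by about $\rho^2$, which is why that half receives larger batches.

The guarantee concerns the ends of repetitions, since intermediate iterates can overshoot. Ha (2026) averages over all iterates, while Proposition 1 and Theorem 2 apply even to the best iterate.

Take $T=\Theta(1+L\Delta/\epsilon^2)$ and $B=\Theta((1+\rho)^K\sigma^2/\epsilon^2)$. Since $2^K=\Theta(\kappa^q)$ and $(1+\rho)^2=2\rho^2$, we obtain two consequences.

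**Corollary 1 (Exact gradients).** *If $\sigma=0$, Algorithm 1 reaches an $\epsilon$-stationary point within*
$$O\big(\kappa^{1+q}\log^2\kappa\,(1+L\Delta/\epsilon^2)\big)\ \text{ moves}.$$

**Corollary 2 (Stochastic gradients).** *For $t$ uniform on $\{1,\dots,T\}$, Algorithm 1 achieves $\mathbb E\,\mathcal M(x^t,y^t)\le\epsilon^2$ with*
$$O\big(\kappa^{1+q}\log^2\kappa\,(1+L\Delta/\epsilon^2)(1+\kappa^2\sigma^2/\epsilon^2)\big)\ \text{ samples}.$$

### 4.3 Limits of the selection of $p$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $L\Delta/\epsilon^2\ge320\log\kappa$. Fix any deterministic order, any ascent stepsize $\eta\in(0,1/L]$, and any descent stepsizes $\alpha_k\in[0,1/L]$. Then some instance satisfying Assumptions 1–4 with $\sigma=0$ has*
$$\mathcal M(x_k,y_k)>\epsilon^2\qquad\text{for all }k\le c\,\kappa^{3/2}L\Delta/\epsilon^2.$$

*Remarks.* The order need not be periodic, and it may interleave the players arbitrarily. The proof has three parts.

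1. An order with little descent time cannot cross a long, shallow slope.
2. An order with much descent time either blows up on a quadratic game, or grows very fast when the sign of the interaction is reversed.
3. In the last case, small relative errors in the ascent gradient pump angular momentum into the iterates. These errors can be realized as exact gradients of a smooth PŁ function.

The last part uses the freedom of the PŁ class, as the resulting function need not be concave in $y$.

## 5 Conclusion

The order of moves changes the polynomial dependence of descent ascent on $\kappa$. With exact gradients and the stepsizes allowed in Theorem 2, the best exponent over deterministic orders lies between $3/2$ and $1+q<1.787$. It is thus strictly between the optimal first-order exponent $1$ and the fixed-ratio exponent $2$.

We have not determined its exact value. Also, the instance in Theorem 2 depends on the order, so the theorem leaves open what random or gradient-dependent coins can achieve.

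## Appendix A. Proofs in Section 4.1

We use a standard slope construction, similar to the corridor of Ha (2026). Let $F$ depend only on $x\in\mathbb R$. Let it equal $Lx^2/2$ for $|x|\le2\epsilon/L$ and $2\epsilon|x|-2\epsilon^2/L$ elsewhere. Start at $x_0=\Delta/(4\epsilon)$, so the initial gap is at most $\Delta/2$.

While the descent time is at most $\Delta/(16\epsilon^2)$, we have $x_k\ge\Delta/(8\epsilon)\ge2\epsilon/L$. The gradient is then $2\epsilon$, so $\mathcal M>\epsilon^2$. We call this instance *the corridor*.

**Proof of Proposition 1.** By (2), the expected descent time of $N$ moves is at most $N/(18\kappa^2L)$. For $N\le\kappa^2L\Delta/(2\epsilon^2)$, this is at most $\Delta/(36\epsilon^2)$. Apply Markov's inequality on the corridor. ∎

## Appendix B. Proofs in Section 4.2

We first record four lemmas.

**Lemma 1** (Karimi, Nutini, and Schmidt 2016; Nouiehed et al. 2019). *Under Assumptions 1 and 3, $G(x,y)\ge\frac\mu2\operatorname{dist}(y,\arg\max F(x,\cdot))^2$. The function $\phi$ is $2\Lambda$-smooth, and $\nabla\phi(x)=\nabla_xF(x,y^*)$ for every maximizer $y^*$.*

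Lemma 1, smoothness and $\phi\ge F(\cdot,y)$ give
$$\|\nabla\phi-\nabla_xF\|^2\le2\Lambda G,\qquad\|\nabla_yF\|^2\le2LG,\tag{4}$$
$$\phi(z)\ge\phi(x)-G(x,y)+\langle\nabla_xF(x,y),z-x\rangle-\tfrac L2\|z-x\|^2.\tag{5}$$
Put $U=G+\|\nabla\phi\|^2/\Lambda$. Then $U(x_0,y_0)\le4\Delta$, and
$$\mathcal M\le6\Lambda U,\qquad\|\nabla_xF\|^2\le4\Lambda U,\qquad\Lambda U\le2\|\nabla_xF\|^2+5\Lambda G.\tag{6}$$
Write $N_B=\sigma^2/(\mu B)$.

**Lemma 2 (Ascent run).** *After $\mathsf Y^m$ with batch parameter $B$, we have $\mathbb EG_{\rm end}\le e^{-m/\kappa}G_{\rm start}+N_B$.*

*Proof.* Smoothness and the PŁ inequality give $\mathbb EG_+\le(1-1/\kappa)G+\sigma^2/(2LB)$ for one move. Iterate. ∎

**Lemma 3 (Descent run).** *Suppose a run of descent moves, of descent time $0<h\le1/(2L)$, leads from $(u,y)$ to $(v,y)$. Let $\nu$ be the average norm of its gradient errors, so that $\mathbb E\nu^2\le\sigma^2/B$. Put*
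$$g=\nabla_xF(u,y),\qquad e=\frac{u-v}h-g,\qquad D=\|u-v\|^2+\frac hL\|e\|^2+2hG(u,y).$$
*Then $\|e\|\le2Lh\|g\|+2\nu$, and for all $z$,*
$$(1+2Lh)\|u-z\|^2-\|v-z\|^2\ge2h(\phi(u)-\phi(z))-D.\tag{7}$$
*Furthermore,*
$$D\le(1+25Lh)h^2\|g\|^2+24h\big(G(u,y)+\nu^2/L\big),\tag{8}$$
$$U(v,y)=O\big(\kappa^2U(u,y)+\nu^2/\mu\big).\tag{9}$$

*Proof.* The largest distance $R$ from $u$ during the run satisfies $R\le h(\|g\|+LR+\nu)$. Hence $R\le2h(\|g\|+\nu)$ and $\|e\|\le LR+\nu\le2Lh\|g\|+2\nu$.

For (7), expand
$$\|v-z\|^2=\|u-z\|^2+2h\langle g+e,z-u\rangle+\|u-v\|^2.$$
Bound the term in $g$ by (5), and use $2\langle e,z-u\rangle\le L\|z-u\|^2+\|e\|^2/L$.

Young's inequality gives $D\le(1+Lh)h^2\|g\|^2+3h\|e\|^2/L+2hG(u,y)$, which implies (8).

Finally, $G(\cdot,y)$ is $3\Lambda$-smooth. With (4) and Lemma 1, this gives $U(v,y)\le2U(u,y)+10\Lambda R^2$. Now (9) follows from (6). ∎

We say that a pair $(x,w)$ has *certificate* $(H,Q)$, where $Q\in\mathbb R$, if
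$$(1+2LH)\|x-z\|^2-\|w-z\|^2\ge2H(\phi(w)-\phi(z))+Q\qquad\text{for all }z.\tag{10}$$
Both (7) and (10) are pathwise statements, so $z$ may depend on future samples.

**Lemma 4 (Joining).** *Suppose $(x,u)$ has certificate $(H,Q_1)$, a run as in Lemma 3 leads from $u$ to $v$, and $(v,w)$ has certificate $(H,Q_2)$. Assume that $s=h/H\in[1/5,1/2]$ and that $\delta=LH$ is below a small absolute constant. Set $\omega=(3+s)/(1-s)$, and define $H'$ by $1+2LH'=(1+2LH)^2(1+2Lh)$. Then $(x,w)$ has certificate $(H',Q')$ with*
$$Q'=(1+O(\delta))Q_1+(\omega+O(\delta))Q_2-(\omega+O(\delta))D.\tag{11}$$
*In addition,*
$$Q_2\le(s^{-2}+O(\delta))D.\tag{12}$$
*All coefficients depend only on $s$ and $\delta$.*

*Proof.* Put $R=1+2LH$, $r=1+2Lh$ and $d=\phi(u)-\phi(w)$. Then $H'=RrH+Rh+H$. Add the first certificate, (7) and the second certificate with weights $Rr$, $R$ and $1$. This gives (10) for $(x,w)$ and $H'$, with constant term
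$$2R(rH+h)d+RrQ_1+Q_2-RD.\tag{13}$$
Next, use the second certificate at $z=u$ and $z=w$, and (7) at $z=w$. Since $\|u-v\|^2\le D$,
$$\begin{aligned}\text{(i)}\quad&RD-\|u-w\|^2\ge-2Hd+Q_2,\\ \text{(ii)}\quad&\|v-w\|^2\ge Q_2/R,\\ \text{(iii)}\quad&r\|u-w\|^2-\|v-w\|^2\ge2hd-D.\end{aligned}$$
The combination $r\,\text{(i)}+\text{(ii)}+\text{(iii)}$ reads
$$2(rH-h)d\ge(r+1/R)Q_2-(1+rR)D.$$
Substituting in (13) proves (11), because $1+2\frac{1+s}{1-s}=\omega$.

For (12), take $s\,\text{(i)}+\text{(iii)}$ and use $\|u-w\|^2\le(1+1/s)D+(1+s)\|v-w\|^2$. We obtain
$$sQ_2\le\big(1+1/s+O(\delta)\big)D-\big(s^2+O(\delta)\big)\|v-w\|^2.$$
The last bracket is positive, so (ii) finishes the proof. ∎

**Proof of Theorem 1.** At a point $(u,y_u)$ that ends an ascent run, we write $g_u=\nabla_xF(u,y_u)$ and $G_u=G(u,y_u)$. Let $\delta_j=LH_j$.

*Step 1: Size of the schedule.* For small $c_0$, (3) gives $H_{j+1}\ge2H_j$ and
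$$\frac15\le s_j:=\frac{\alpha n_j}{H_j}\le(\sqrt2-1)(1-\sqrt{\delta_j}),\qquad\frac{H_{j+1}}{H_j}=\rho+O\Big(\sqrt{\delta_j}+\frac\alpha{H_j}\Big).$$
The error terms have a bounded sum, and $c_0<\delta_K\le3c_0$. Thus $H_j=\Theta(\alpha\rho^j)$, $n_j=O(\rho^j)$ and $\rho^K=\Theta(\kappa)$.

The number of moves in $W_j$ obeys $V_{j+1}=2V_j+n_j$ with $V_0=2m+5$. The sum of its batch parameters, divided by $B$, obeys the same recursion with $1+\rho$ in place of $2$. The stated costs follow.

*Step 2: A certificate for $W_0$.* Let its descent run go from $u$ to $w$. Here $h=H_0=1/(8\Lambda)$. Put $\bar g=(u-w)/h$ and $\Gamma=G(u,y_w)$. Lemma 3 gives $\|e\|\le4\delta_0\|\bar g\|+4\nu$.

By (7), $(u,w)$ has certificate $(h,Q)$ with $Q=2h(\phi(u)-\phi(w))-D$. Smoothness of $F(\cdot,y_w)$ gives
$$\phi(u)-\phi(w)\ge\Gamma-G_w+h\langle g_w,\bar g\rangle-\tfrac12Lh^2\|\bar g\|^2.$$
Pass from $\bar g$ to $g_w$ through $g_u$, $\nabla\phi(u)$ and $\nabla_xF(u,y_w)$. By (4),
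$$\|\bar g-g_w\|^2\le4\|e\|^2+8\Lambda G_u+8\Lambda\Gamma+4\delta_0^2\|\bar g\|^2.$$
Eliminating $\Gamma$ and using $8\Lambda h=1$, we find
$$Q\ge h^2\big(\|g_w\|^2+\|\bar g-g_w\|^2-O(\delta_0)\|\bar g\|^2\big)-E_0,\qquad E_0=O(\alpha)\big(G_u+G_w+\nu^2/L\big).$$
Since $\|\bar g\|^2\le2\|g_w\|^2+2\|\bar g-g_w\|^2$, it follows that $Q\ge(1-O(\delta_0))h^2\|g_w\|^2-E_0$.

*Step 3: A certificate for $W_j$.* We claim that, for an absolute constant $C_1$, an execution of $W_j$ from $x$ to $w$ has a certificate $(H_j,Q)$ with
$$Q\ge a_jH_j^2\|g_w\|^2-E_j,\qquad a_j=1-C_1\delta_j\ge\tfrac12.\tag{14}$$
The errors are nonnegative and satisfy
$$E_{j+1}\le(1+O(\delta_j))E_j^{(1)}+(\rho^2+O(\delta_j))E_j^{(2)}+O(\alpha\rho^j)\big(G_u+\nu^2/L\big).\tag{15}$$
Superscripts refer to the two copies of $W_j$, while $u$ and $\nu$ refer to the middle run. We choose $C_1$ first and $c_0$ afterwards. The constants in $O(\delta_j)$ below depend on neither.

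Step 2 is the base case. For the induction, drop the index $j$. The function $\omega(s)$ is increasing and $\omega(\sqrt2-1)=(\sqrt2-1)^{-2}$, so $s^2\omega\le1-\sqrt\delta$. Hence, for any fixed $C'$ and small $c_0$,
$$\vartheta:=a-s^2\omega-C'\delta\in[0,1].$$
Using (12) with weight $\vartheta$ in (11) gives
$$Q'\ge(1+O(\delta))Q_1+(\omega+\vartheta+O(\delta))Q_2-(\omega+\vartheta s^{-2}+O(\delta))D.$$
Insert (14) and (8). The coefficient of $H^2\|g_u\|^2$ is $a-s^2\omega-\vartheta+O(\delta)$, which is nonnegative for a large absolute $C'$. The coefficient of $Q_2$ is
$$\omega(1-s^2)+a+O(\delta)=(2+s)^2-(1-a)+O(\delta)\le\rho^2+O(\delta).$$
This gives (15). Since $H'=(2+s+O(\delta))H$, the coefficient of $H'^2\|g_w\|^2$ is at least
$$a\Big(1-\frac{1-a}4\Big)-O(\delta)\ge1-\frac54C_1\delta-O(\delta)\ge1-2C_1\delta\ge a_{j+1}$$
when $C_1$ is large. The claim follows.

*Step 4: Bound the errors.* Use (10) at $z=x$, and (5) at a maximizer of $F(x,\cdot)$. They give
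$$Q\le2H_j\|\nabla\phi(x)\|\|x-w\|-(1-\delta_j)\|x-w\|^2\le2H_j^2\|\nabla\phi(x)\|^2.$$
By (14), (6) and $\Lambda H_j^2\ge5\alpha/8$, every execution of $W_j$ therefore satisfies
$$U_{\rm end}=O(U_{\rm start}+G_{\rm end}+E_j/\alpha).\tag{16}$$

Condition on the starting point of $W_j(B)$, and put $S=U_{\rm start}+N_B$. We show by induction that
$$\mathbb EE_j/\alpha\le\tau_jS+\beta_jN_B,\qquad\mathbb EG_{\rm end}\le\tau_jS+\rho^{-j}N_B,\tag{17}$$
where, for a large absolute $C_2$,
$$\tau_j=e^{-m/\kappa}(C_2\kappa^4)^{j+1},\qquad\beta_0=O(1),\qquad\beta_{j+1}=(1+\rho+O(\delta_j))\beta_j+O(\rho^j).$$
The recursion gives $\beta_j=O((1+\rho)^j)=O(\kappa^2)$. Since $K=O(\log\kappa)$, a large $C_0$ ensures $\tau_j\le\kappa^{-2}$ for all $j\le K$.

For $j=0$, apply Lemma 2, then (9), then Lemma 2 again.

For $W_{j+1}$, (16) and (17) give $\mathbb EU=O(\kappa^2)S$ after the first copy. By (9), $\mathbb EU=O(\kappa^4)S$ after the middle run. Apply (17) conditionally to the second copy, whose noise level is $N_B/\rho$:
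$$\mathbb EE_j^{(2)}/\alpha\le O(\kappa^4)\tau_jS+\beta_jN_B/\rho,\qquad\mathbb EG_{\rm end}\le O(\kappa^4)\tau_jS+\rho^{-j-1}N_B.$$
Substitution in (15), with $\mathbb E\nu^2/L\le N_B$, completes the induction.

*Step 5: Sum over repetitions.* Let $U^t=U(x^t,y^t)$. By (10) at $z=x^t$ and (14),
$$\|\nabla_xF(x^{t+1},y^{t+1})\|^2\le\frac4{H_K}\big(\phi(x^t)-\phi(x^{t+1})\big)+\frac{2E_K}{H_K^2}.$$
Now use (6) and (17), together with $\alpha/H_K^2=O(\mu)$ and $\rho^K=\Theta(\kappa)$. This gives
$$\Lambda\,\mathbb EU^{t+1}\le\frac8{H_K}\mathbb E\big[\phi(x^t)-\phi(x^{t+1})\big]+O(\kappa^{-2})\Lambda\,\mathbb EU^t+O\Big(\frac{(1+\rho)^K\sigma^2}B\Big).$$
Sum over $t<T$ and absorb the middle term. Since $H_K=\Theta(1/L)$, $U^0\le4\Delta$ and $\mathcal M\le6\Lambda U$, the theorem follows. ∎

## Appendix C. Proofs in Section 4.3

By rescaling, assume $L=1$. The main task is to make one prescribed iterate large.

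**Lemma 5.** *Fix $k$ moves with stepsizes as in Theorem 2. Let $A=\prod(1+\alpha_i/4)$, where the product is over the descent moves. There is an absolute $c_1>0$ such that, if $k<c_1\kappa^{3/2}\log A$, some instance with initial gap at most $\kappa$ has $\mathcal M(x_k,y_k)\ge A/16$.*

*Proof.* Suppose no such instance exists. Let $\gamma_0\le1/10$ be a small absolute constant, and put
$$\theta=\tfrac14,\quad\bar\mu=8\mu,\quad b_0=\gamma_0/4,\quad\beta=b_0^2/\bar\mu=\Theta(\kappa),\quad\tau=\eta\bar\mu,\quad\gamma=\gamma_0\eta.$$
Since $\kappa$ is large, $\bar\mu\le\gamma_0/4$ and $\beta\ge1$. Identify $\mathbb R^2$ with $\mathbb C$. For $0<b\le b_0$, consider
$$F_b(x,y)=-\tfrac\theta2|x|^2+b\langle x,y\rangle-\tfrac{\bar\mu}2|y|^2.$$
This function is $\frac12$-smooth and $\bar\mu$-strongly concave in $y$. With $\lambda=b^2/\bar\mu$ and $g=by$, its primal function is $(\lambda-\theta)|x|^2/2$, and the moves are
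$$\mathsf X:\ x\leftarrow(1+\alpha_i\theta)x-\alpha_ig,\qquad\mathsf Y:\ g\leftarrow g+\tau(\lambda x-g).$$
If $\lambda\ge2\theta$, then
$$\mathcal M\ge\theta^2|x|^2+|g-\theta x|^2\ge\max\{|x|^2,|g|^2\}/16.\tag{18}$$

*Step 1: Quadratic instances.* Start at $(x,g)=(1,0)$. The initial gap is at most $\lambda\le\kappa$. The iterate $x_k=P(\lambda)$ is a polynomial in $\lambda$ with $P(0)=A$. By (18) and our supposition, $|P|\le\sqrt A$ on $[2\theta,\beta]$.

Define a nonnegative comparison sequence, starting at $(u,w)=(1,0)$, by
$$\mathsf X:\ u\leftarrow(1+\alpha_i\theta)u+\alpha_iw,\qquad\mathsf Y:\ w\leftarrow w+\tau(\beta u-w).$$
The triangle inequality gives $|P(\lambda)|\le u_k$ for all complex $|\lambda|\le\beta$.

Let $\Omega$ be the disc $|\lambda|<\beta$ slit along $[2\theta,\beta)$, and put $r=2\theta/\beta$. The map
$$\zeta(\lambda)=\sqrt{\frac{r-\lambda/\beta}{1-r\lambda/\beta}}$$
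sends $\Omega$ onto the right half of the unit disc. Thus $\frac4\pi\operatorname{Re}\arctan\zeta$ is the harmonic measure of the outer circle. At $0$ it equals $\omega=\frac4\pi\arctan\sqrt r=O(\kappa^{-1/2})$.

The two-constants theorem, that is, the maximum principle for $\log|P|$ (Ransford 1995), gives $A\le A^{(1-\omega)/2}u_k^\omega$. Therefore
$$\log u_k\ge\frac{\log A}{2\omega}=\Omega(\sqrt\kappa\,\log A).\tag{19}$$

*Step 2: A perturbed trajectory.* Take $b=b_0$, start at $(x,g)=(1,\mathrm i)$, and write $h=\beta x-g$. Keep the descent moves, and replace the ascent moves by
$$g\leftarrow g+\tau\big(h+\gamma|h|\,\mathrm ix/|x|\big).\tag{20}$$
Let $J=\operatorname{Im}(\bar xg)$, which starts at $1$, and let $v=|x||h|/J$. A descent move multiplies $J$ by $1+\alpha_i\theta$. An ascent move multiplies it by
$$1-\tau+\gamma\tau v\ge e^{-2\tau}(1+\gamma\tau v).$$
So $J$ stays positive. Since $J=-\operatorname{Im}(\bar xh)$, neither $x$ nor $h$ ever vanishes. With $\Pi=\prod(1+\gamma\tau v_i)$, taken over the ascent moves,
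$$J_k\ge Ae^{-2\tau k}\Pi.\tag{21}$$

Next consider $Z=wx+ug$, for which $|Z_0|=1$. A descent move multiplies $Z$ by $1+\alpha_i\theta$. The identities
$$\operatorname{Im}(\bar xZ)=uJ,\qquad\operatorname{Im}(\bar hZ)=(\beta u+w)J$$
imply $u|h|\le v|Z|$ and $(\beta u+w)|x|\le v|Z|$. Hence an ascent move changes $Z$ by at most
$$\tau|\beta u-w||x|+2\tau u|h|\le3\tau v|Z|.$$
Bernoulli's inequality gives $|Z_k|\le A\Pi^{3/\gamma}$. Combining this with $uJ\le|x||Z|$ and (21),
$$u_k\le|x_k|\,e^{2\tau k}\,\Pi^{3/\gamma}.\tag{22}$$

The next two steps realize this trajectory with exact gradients.

*Step 3: Separate the query points.* Give the maximizing player an extra coordinate $s\in\mathbb R$, on which $F_b$ does not depend. Let
$$d=\nabla_yF_b=bx-\bar\mu y=(\bar\mu/b)h.$$
At an ascent move $j$, prescribe the increment
$$(y,s)\leftarrow(y,s)+\eta\big((d_j,0)+e_j\big),\qquad e_j=\gamma|d_j|\,(\mathrm ix_j/|x_j|,\ 1).$$
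This agrees with (20). Write $z_j=(x_j,y_j,s_j)$.

We claim that *if $j$ is an ascent move and $\|z_l-z_j\|\le\eta|d_j|/4$, then the trajectory between $z_l$ and $z_j$ contains no ascent move.*

Each ascent move $i$ increases $s$ by $\gamma\eta|d_i|$. On this stretch, the ascent moves therefore satisfy $\sum\eta|d_i|\le|d_j|/(4\gamma_0)$, and $|y_i-y_j|\le|d_j|/(2\gamma_0)$ throughout. All the points $by_i/\theta$ consequently lie in the disc of radius $\varrho=|d_j|$ around $o=by_j/\theta$.

A descent move dilates $x$ away from $by_i/\theta$. So each value of $x$ on the stretch lies in the convex hull of this disc and any later value. Let $x'$ and $x''$ be the first and last values. They satisfy $|x'-x''|\le\varrho$. For each intermediate $x_i$ there is $t\in[0,1]$ with
$$|x_i-o-t(x''-o)|\le\varrho,\qquad|x'-o|\le|x_i-o|+\varrho.$$
These inequalities give $(1-t)|x''-o|\le3\varrho$. Hence $|x_i-x''|\le4\varrho$ and $|x_i-x_j|\le5\varrho$. It follows that
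$$|d_i-d_j|\le\Big(5b+\frac{\bar\mu}{2\gamma_0}\Big)|d_j|\le\frac{|d_j|}4.$$
Every ascent move on the stretch would then advance $y$ in the direction of $d_j$ by at least $\eta(\frac34-\frac54\gamma)|d_j|>\eta|d_j|/2$. This is incompatible with $|y_l-y_j|\le\eta|d_j|/4$, which proves the claim.

*Step 4: Construct the function.* By the claim, the balls of radius $r_j=\eta|d_j|/8$ around the ascent points $z_j$ are disjoint. Moreover, any trajectory point in ball $j$ has $(y,s)=(y_j,s_j)$.

Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ near $0$ and supported in the open unit ball. Define
$$F=F_b+\sum_j\psi_j,\qquad\psi_j(z)=\big\langle e_j,(y-y_j,s-s_j)\big\rangle\,\chi\Big(\frac{z-z_j}{r_j}\Big).$$
On the trajectory, every $\psi_j$ and $\nabla_x\psi_j$ vanishes. Also $\nabla_{(y,s)}\psi_j(z_j)=e_j$. So exact descent ascent on $F$ follows the prescribed trajectory.

We now check the assumptions. First, $\|\nabla^2\psi_j\|=O(\|e_j\|/r_j)=O(\gamma_0)$, so $F$ is $1$-smooth for small $\gamma_0$.

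The gap function of $F_b$ is $G_b=|d|^2/(2\bar\mu)$. Inside ball $j$ we have $|d|\ge\frac78|d_j|$, and hence, for small $\gamma_0$,
$$|\psi_j|\le G_b/2,\qquad\|\nabla\psi_j\|\le|d|/2.$$
The maximizers $\{d=0\}$ avoid all the balls. Thus $\phi$ is unchanged and $0\le G\le2G_b$. Furthermore,
$$\|\nabla_{(y,s)}F\|^2\ge|d|^2/4\ge\bar\mu G/4=2\mu G.$$
The initial gap is at most $\beta/2+(\beta^2+1)/(2\beta)\le\kappa$, and (18) still holds along the trajectory.

*Step 5: Compare the bounds.* Our supposition and (18) give $|x_k|,|g_k|\le\sqrt A$, so $J_k\le A$. By (21), $\Pi\le e^{2\tau k}$. By (22),
$$\log u_k\le\frac12\log A+\frac{8\tau k}\gamma=\frac12\log A+\frac{64k}{\gamma_0\kappa}.$$
Together with (19), this gives $k=\Omega(\kappa^{3/2}\log A)$, a contradiction for small $c_1$. ∎

**Proof of Theorem 2.** Let $N=\lfloor c\kappa^{3/2}\Delta/\epsilon^2\rfloor$, with $c<\min\{c_1/128,1/32\}$. Call an index $k\le N$ *late* if the first $k$ moves have descent time greater than $\Delta/(16\epsilon^2)$. The corridor of Appendix A has $\mathcal M>\epsilon^2$ at every other index, and its initial gap is at most $\Delta/2$.

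For a late index, $\log(1+\alpha_i/4)\ge\alpha_i/8$ gives
$$\log A\ge\frac{\Delta}{128\epsilon^2}\ge\frac52\log\kappa.$$
So Lemma 5 applies. Replace its instance $F(z)$ by $t^2F(z/t)$ with $t^2=\Delta/(2N\kappa)$, and multiply the initial point by $t$. This preserves the smoothness and PŁ constants. The initial gap becomes at most $\Delta/(2N)$, and
$$\mathcal M(x_k,y_k)\ge\frac{\Delta A}{32N\kappa}\ge\frac{\epsilon^2A}{32c\,\kappa^{5/2}}>\epsilon^2.$$

Finally, take the sum, in separate variables, of the corridor and one such instance for each late index. This sum is $1$-smooth, satisfies the PŁ condition with constant $\mu$, and has initial gap at most $\Delta$. Its iterates decouple and $\mathcal M$ is additive. Hence $\mathcal M(x_k,y_k)>\epsilon^2$ for every $k\le N$. ∎
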